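# Experiment Menus with Rough Scores: Smoothed Information and Sharp Sample–Menu Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2026) proved, under conditions on the likelihood and the degradation generator, that the minimax excess risk $F_{n,k}$ of a menu of $k$ Blackwell-ordered experiments is asymptotic to its inverse-information frontier $A_k$, however fast $k$ grows with the sample size $n$. We show that this law does not extend to all fixed i.i.d. models that are differentiable in quadratic mean, and we identify its replacement. In scalar models with a bounded, $L^2$-continuous score, the cost of a vanishing garbling is governed by the Fisher information that it removes after the parameter has been smoothed at the Cramér–Rao variance. For location families with Lipschitz log-density under Gaussian degradation, and localization radii $1\ll H_n\ll\sqrt n$, the law holds for every diverging menu sequence if and only if the statistical curvature is finite. For Laplace errors,
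$$F_{n,k}\sim\sqrt{A_k^2+4/(\pi n)}-\sqrt{4/(\pi n)},$$
so on an Ahlfors-regular context space of dimension $r$ the menu exponent changes from $2/r$ to $4/r$ at $k\asymp n^{r/4}$. Real-analytic densities realize every threshold $n^{\alpha r/2}$ with $0<\alpha<1$. For each prescribed $k_n\to\infty$, there is a real-analytic density for which $F_{n,k_n}/A_{k_n}\to0$.

## 1. Introduction

We ask when Fisher information correctly prices a very small degradation of an experiment. If the degradation is fixed and the sample size grows, the scaled minimax risk increases by the change in inverse information. If the degradation shrinks with the sample size, this prediction can be wrong by an arbitrarily large factor. Our aim is to find the correct first-order cost and the exact range in which the prediction survives.

The question comes from the menu problem of Song (2026). At most $k$ experiments are installed before a context is revealed, and their local minimax risk is compared with that of an oracle who chooses afterward. Let $F_{n,k}(H)$ be the optimal worst-context excess risk on a neighborhood of radius $H/\sqrt n$, and let $A_k$ be the corresponding excess in inverse information. Song's Theorem 4.8 gives
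$$F_{n,k_n}(H_n)=A_{k_n}\{1+o(1)\}\tag{1.1}$$
for suitable radii, with no relation between $k_n\to\infty$ and $n$. It assumes a differentiated Gaussian approximation of all Bayes risks, which is verified for Gaussian, binary, Poisson and negative-binomial chains. The extension to families that are differentiable in quadratic mean (DQM) is left open. The counterexample in Proposition 4.12 of that paper is a triangular array whose inverse information changes with $n$, so it does not decide the case of a fixed i.i.d. family.

Smoothed Fisher information was used by Gupta, Lee, Price and Valiant (2022) to describe finite-sample accuracy in location estimation. Their bounds concern the error of a single experiment to first order, and do not resolve a vanishing difference between two risks. Kagan, Yu, Barron and Madiman (2013) give finite-sample inequalities for the Pitman variance under additive noise. Nishimori and Matsuda (2025) compute the large-sample effect of small noise on the Laplace median. Jaffe, Yang, García Trillos and Sen (2026) study the trade-off between the variance of an estimator and its sensitivity to noise.

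The role of curvature in second-order information loss is due to Efron (1975). Losses of order $\sqrt n$ in the Laplace model go back to Fisher (1925); see also Akahira and Takeuchi (1990). Those results concern reduction of the sample to a statistic. We degrade every observation and compare minimax risks, for degradations that may vanish at any rate.

Our first result, Theorem 3.2, applies to arbitrary vanishing garblings of a scalar model with a bounded, $L^2$-continuous score. It bounds the minimax increment on both sides by the information lost in a smoothed model, in which each observation receives its own Gaussian perturbation of the parameter with variance $1/(nI)$. The two bounds agree for additive noise in a location family. We take from Song (2026) the comparison of the two risks under priors that are least favorable at the two endpoints. We then replace observations one at a time, and need no derivative of the Bayes risk and no rate of Gaussian approximation.

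For a location density with Lipschitz logarithm, let $v(t)$ be the inverse information after Gaussian noise of variance $t$ is added. The Fisher frontier has the form $A_k=v(t_k)-v(0)$. For $1\ll H_n\ll\sqrt n$ we prove
$$F_{n,k_n}(H_n)=v(t_{k_n}+s_n)-v(s_n)+o(A_{k_n}),\qquad s_n=v(0)/n.$$
It follows that (1.1) holds for all menu sequences exactly when the curvature is finite. If $v(t)-v(0)\asymp t^\alpha$ with $0<\alpha<1$ and the contexts have dimension $r$, then
$$F_{n,k_n}(H_n)\asymp\min\{k_n^{-2/r},\ n^{1-\alpha}k_n^{-2/(\alpha r)}\},$$
and (1.1) holds if and only if $k_n=o(n^{\alpha r/2})$. The Laplace family has $\alpha=1/2$. No restriction on the growth of a diverging $k_n$ restores (1.1) for all DQM chains, even among real-analytic densities.

All results concern squared-error estimation of a scalar parameter under a bounded score. They are consistent with the theorems of Song (2026) and show how far the hypotheses there can be relaxed.

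Section 2 sets up the menu experiment, and Section 3 proves the general transfer theorem. Section 4 derives the corrected joint law and its threshold. Section 5 contains the examples, and Section 6 discusses their scope. The appendix treats posteriors under nearly least-favorable priors.

## 2. Sensor menus under Gaussian degradation

Call a density $f$ on $\mathbb R$ *log-Lipschitz* if it is positive and $\log f$ is $L$-Lipschitz for some $L$. Put $\ell=(\log f)'$. Let $Z\sim f$ and $Z_t=Z+\sqrt t\,N$, with $N$ an independent standard normal variable. With $\phi_t$ the $N(0,t)$ density, define
$$f_t=f*\phi_t,\quad \ell_t=(\log f_t)',\quad I_t=\int f_t\ell_t^2,\quad v(t)=1/I_t,\quad \Omega(t)=I_0-I_t .$$
Since $\ell_t(Z_t)=\mathbb E\{\ell(Z)\mid Z_t\}$,
$$\Omega(t)=\mathbb E\{\ell(Z)-\ell_t(Z_t)\}^2\le\mathbb E\{\ell(Z)-\ell(Z_t)\}^2\longrightarrow0\qquad(t\downarrow0).\tag{2.1}$$

We use two published facts. The inequality of Stam (1959) gives $v(t+t')\ge v(t)+t'$. By Cheng and Geng (2015, Lemma 1 and Theorem 1), $I_t$ is convex for $t>0$ and $\Omega'(t)=\int f_t(\ell_t')^2$. Thus $\Omega$ is continuous, strictly increasing and concave on $[0,\infty)$, and $v$ increases to infinity.

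We say that $f$ has *finite curvature* if $\ell$ has a weak derivative with $\int f(\ell')^2<\infty$. For a bounded score, this is the condition under which Efron's curvature is finite. Constants $c,C>0$ may depend on the model and may change between lines.

**Lemma 2.1 (Information loss and smoothness).** *Let $f$ be log-Lipschitz. For $0<t\le1$, $a\in\mathbb R$ and locally absolutely continuous $g$,*
$$\mathbb E\{g(Z_t)-g(Z)\}^2\le Ct\int f(g')^2,\tag{2.2}$$
$$\int f(x)\{\ell(x-a)-\ell(x)\}^2dx\le C\,\Omega(a^2).\tag{2.3}$$
*Moreover, $\Omega'(0+)<\infty$ if and only if $f$ has finite curvature.*

*Proof.* The left side of (2.2) is at most $t\,\mathbb E\{N^2\int_0^1g'(Z+z\sqrt tN)^2dz\}$. Now use $f(x-b)\le e^{L|b|}f(x)$.

Restricting the first expectation in (2.1) gives, for $t\le1$,
$$\Omega(t)\ge\frac c{\sqrt t}\iint_{|x-y|\le2\sqrt t}f(y)\{\ell(x)-\ell_t(y)\}^2\,dx\,dy.\tag{2.4}$$
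For $0<|a|\le1$, take $t=a^2$ and write
$$\{\ell(x-a)-\ell(x)\}^2\le2\{\ell(x-a)-\ell_t(y)\}^2+2\{\ell(x)-\ell_t(y)\}^2.$$
Average over $|y-x|\le|a|$, integrate against $f(x)\le e^Lf(y)$, and apply (2.4). This proves (2.3). For $|a|>1$, the left side of (2.3) is at most $4L^2\le C\Omega(1)$.

Finite curvature gives $\Omega(t)\le Ct$ by (2.1) and (2.2). Conversely, if $\Omega(t)\le Ct$, then (2.3) bounds the difference quotients of $\ell$ in $L^2(f)$, so $\ell$ has a weak derivative in that space. ∎

We use the geometry of the Poisson sensor catalog in Song (2026, Corollary 5.3). Contexts and actions range over a compact geodesic space $(\mathcal M,d)$ that is Ahlfors regular of dimension $r>0$. Its covering radius by $k$ points satisfies $\rho_k\asymp k^{-1/r}$. In context $q$, sensor $a$ produces independent copies of
$$\theta+Z_{t(q,a)},\qquad\text{where } v\{t(q,a)\}-v(0)=d(q,a)^2 .$$

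These experiments do not depend on $n$. They are DQM, and their Fisher information is constant in $\theta$. They form a continuous Blackwell chain generated by a parameter-free semigroup, and Appendix A supplies uniformly efficient estimators. The inverse-information distortion is exactly $d(q,a)^2$. Hence, whatever the density $f$,
$$A_k=\rho_k^2\asymp k^{-2/r}.$$

Write $\theta=h/\sqrt n$. Let $R_{n,H}(t)$ be the minimax squared-error risk for $|h|\le H$ from $n$ copies of $\theta+Z_t$. By Song (2026, Theorem 2.1), no adaptive policy improves on repeated use of the least noisy installed sensor. The excess risk of the best menu is therefore
$$F_{n,k}(H)=\inf_{1\le|V|\le k}\ \sup_{q\in\mathcal M}\Big\{R_{n,H}\big(\min_{a\in V}t(q,a)\big)-R_{n,H}(0)\Big\}.$$
The risk is nondecreasing in $t$, and the extrema defining $\rho_k$ are attained. Thus
$$F_{n,k}(H)=R_{n,H}(t_k)-R_{n,H}(0),\qquad v(t_k)-v(0)=A_k.\tag{2.5}$$
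We consider radii with
$$H_n\to\infty,\qquad H_n=o(\sqrt n).\tag{2.6}$$
These include all radii allowed in Song's Theorem 4.8.

## 3. Smoothed minimax transfer

In this section neither the model nor the garbling needs a translation structure.

**Assumption 3.1 (Bounded score).** The densities $p_\theta$, $\theta\in\mathbb R$, are positive and jointly measurable on a standard Borel space, and
$$|\log p_\theta(x)-\log p_{\theta'}(x)|\le L|\theta-\theta'|.$$
For every $\theta$, the score $S_\theta=\partial_\theta\log p_\theta$ exists almost everywhere. Also, $S_\theta\to S_0$ in $L^2(P_0)$ as $\theta\to0$, and $I=\mathbb E_0S_0^2>0$.

Every log-Lipschitz location family satisfies this assumption. Put
$$v_0=1/I,\qquad s_n=v_0/n,\qquad\gamma=N(0,v_0).$$
Let $X\sim P_\theta$, and let $Y$ be drawn from a parameter-free Markov kernel $K(X,\cdot)$. Expectations $\mathbb E_\theta$ and $L^2$ norms $\|\cdot\|_\theta$ refer to the joint law of $(X,Y)$. The conditional log-likelihood of $X$ given $Y$ is
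$$\lambda_\theta=\log\frac{p_\theta}{p_0}(X)-\log\mathbb E_0\Big\{\frac{p_\theta}{p_0}(X)\Bigm|Y\Big\}.$$
It is Lipschitz in $\theta$, with derivative $\dot\lambda_\theta=S_\theta-\mathbb E_\theta(S_\theta\mid Y)$. The Fisher information removed by $K$ is $J_K(\theta)=\|\dot\lambda_\theta\|_\theta^2$, and we write $\bar J_K=\sup_\theta J_K(\theta)$.

Let $g_a=\log(p_{\theta+a}/p_\theta)(X)$. Then
$$\|\lambda_{\theta+a}-\lambda_\theta\|_\theta^2\le a^2e^{L|a|}\bar J_K,\tag{3.1}$$
$$\|\lambda_{\theta+a}-\lambda_\theta\|_\theta^2\le e^{4L|a|}\,\mathbb E_\theta\operatorname{Var}_\theta(g_a\mid Y).\tag{3.2}$$
The first bound follows by integrating $\dot\lambda$. For the second, note that $\lambda_{\theta+a}-\lambda_\theta=g_a-\log\mathbb E_\theta(e^{g_a}\mid Y)$. Since $|g_a|\le L|a|$, both the logarithm and the exponential are $e^{L|a|}$-Lipschitz on the relevant ranges.

Define the smoothed model
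$$\tilde p_{n,\theta}=\int p_{\theta+z}\,\phi_{s_n}(z)\,dz,$$
and let $\tilde J_{n,K}(\theta)$ be the Fisher information that $K$ removes from it. Let $R_n(K)$ be the minimax risk for $|h|\le H_n$ from $Y_1,\dots,Y_n$, where $\theta=h/\sqrt n$. The risk from $X_1,\dots,X_n$ is $R_n(\mathrm{id})$.

**Theorem 3.2 (Smoothed minimax transfer).** *Suppose Assumption 3.1 and (2.6) hold, and let $K_n$ be kernels with $\bar J_{K_n}\to0$. Suppose that $\varepsilon_n>0$ and $\beta\in(0,2]$ satisfy, for all large $n$,*
$$n\|\lambda_{\theta+u/\sqrt n}-\lambda_\theta\|_\theta^2\le\varepsilon_n|u|^\beta e^{|u|}\qquad(\theta,u\in\mathbb R).\tag{3.3}$$
*Then, with $\Theta_n=[-2H_n/\sqrt n,\,2H_n/\sqrt n]$,*
$$v_0^2\inf_{\Theta_n}\tilde J_{n,K_n}-o(\varepsilon_n)\ \le\ R_n(K_n)-R_n(\mathrm{id})\ \le\ v_0^2\sup_{\Theta_n}\tilde J_{n,K_n}+o(\varepsilon_n).\tag{3.4}$$
*Condition (3.3) always holds with $\varepsilon_n=\bar J_{K_n}$ and $\beta=2$.*

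The last assertion is (3.1). Smaller choices of $\varepsilon_n$ will resolve the increment when it is much smaller than the Fisher loss.

The proof uses two lemmas. For $\vartheta\in\mathbb R$ and a law $\nu$ on $\mathbb R$, draw $u\sim\nu$ and then draw $(X,Y)$ at parameter $\vartheta+u/\sqrt n$. Set
$$G_n(\vartheta,\nu)=n\,\mathbb E\{\mathbb E(u\mid X)-\mathbb E(u\mid Y)\}^2,\qquad M(\nu)=\int e^{2|u|}\nu(du).$$
For $\nu=\gamma$, the scores of the smoothed model before and after garbling are $\sqrt n\,\mathbb E(u\mid X)/v_0$ and $\sqrt n\,\mathbb E(u\mid Y)/v_0$. This is the usual posterior-mean identity for Gaussian mixtures, as in Brown (1971). Consequently,
$$G_n(\vartheta,\gamma)=v_0^2\,\tilde J_{n,K_n}(\vartheta).\tag{3.5}$$

**Lemma 3.3 (Garbling one observation).** *Under Assumption 3.1 and (3.3), the following hold.*

1. *For all large $n$, uniformly in $\vartheta$ and $\nu$, $G_n(\vartheta,\nu)\le C\varepsilon_nM(\nu)^3$.*
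2. *If $\nu_n\Rightarrow\gamma$ and $M(\nu_n)$ is bounded, then $\sup_\vartheta|G_n(\vartheta,\nu_n)-G_n(\vartheta,\gamma)|=o(\varepsilon_n)$.*

*Proof.* Work under $P_\vartheta$, and assume $\kappa=L/\sqrt n\le1/4$. Put
$$e_u=\frac{p_{\vartheta+u/\sqrt n}}{p_\vartheta}(X),\qquad\bar e_u=\mathbb E_\vartheta(e_u\mid Y),\qquad\Lambda_u=\log\frac{e_u}{\bar e_u}=\lambda_{\vartheta+u/\sqrt n}-\lambda_\vartheta .$$
Both $e_u$ and $\bar e_u$ lie in $[e^{-\kappa|u|},e^{\kappa|u|}]$. By the mean value theorem, $e_u-\bar e_u=b_u\Lambda_u$ with $b_u$ in the same interval.

Let $D=\int e_u\,d\nu$, and let $m=\int u\bar e_u\,d\nu/\int\bar e_u\,d\nu$ be the posterior mean given $Y$. The predictive law of $(X,Y)$ has density $D$ with respect to $P_\vartheta$, and
$$\mathbb E(u\mid X)-m=D^{-1}\int(u-m)(e_u-\bar e_u)\,\nu(du).$$
Therefore
$$G_n(\vartheta,\nu)^{1/2}=\Big\|\int w_u\sqrt n\,\Lambda_u\,\nu(du)\Big\|_\vartheta,\qquad w_u=D^{-1/2}(u-m)b_u.\tag{3.6}$$

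Write $M=M(\nu)$. Jensen's inequality bounds $D$ and $\int\bar e_u\,d\nu$ below by $M^{-1/8}$. It follows that $|m|\le CM^{3/8}$ and $|w_u|\le CM^{1/2}e^{|u|/2}$. By (3.3), $\sqrt n\|\Lambda_u\|_\vartheta\le C\varepsilon_n^{1/2}e^{|u|}$. Minkowski's inequality in (3.6) proves part 1.

Under the hypotheses of part 2, $\int u\,d\nu_n\to0$. Hence $D\to1$ and $m\to0$ uniformly in $\vartheta$ and the observations, and $|w_u-u|\le o(1)e^{|u|/2}$. Thus
$$\{G_n(\vartheta,\nu_n)/\varepsilon_n\}^{1/2}=\Big\|\int\Psi_n(u)\,\nu_n(du)\Big\|_\vartheta+o(1),\qquad\Psi_n(u)=u\sqrt{n/\varepsilon_n}\,\Lambda_u.\tag{3.7}$$
The same formula holds with $\gamma$ in place of $\nu_n$.

We have $\|\Psi_n(u)\|_\vartheta\le Ce^{|u|}$. Applying (3.3) at the parameter $\vartheta+u/\sqrt n$ also gives
$$\frac n{\varepsilon_n}\|\Lambda_{u'}-\Lambda_u\|_\vartheta^2\le e^{\kappa|u|}|u'-u|^\beta e^{|u'-u|}.$$
So the maps $\Psi_n$ are equicontinuous on compact sets, uniformly in $\vartheta$. Couple $U_n\sim\nu_n$ and $U\sim\gamma$ so that $U_n\to U$ almost surely. The bound on $M(\nu_n)$ gives uniform integrability, and hence
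$$\mathbb E\|\Psi_n(U_n)-\Psi_n(U)\|_\vartheta\to0$$
uniformly in $\vartheta$. Together with (3.7) and part 1, this proves part 2. ∎

Gaussian integration by parts in (3.7) shows that
$$\tilde J_{n,K_n}(\vartheta)=\Big\|\int\dot\lambda_{\vartheta+u/\sqrt n}\,\gamma(du)\Big\|_\vartheta^2+o(\varepsilon_n).$$
The sample therefore responds to the conditional score averaged over the posterior uncertainty. If that score varies substantially within a window of width $n^{-1/2}$, averaging removes part of its norm.

A *hybrid sample* $W$ consists of $n$ or $n-1$ independent coordinates, each of which is either $X_j$ or $Y_j$. Let $B(\pi,W)$ be its Bayes risk for $h$ under a prior $\pi$.

**Lemma 3.4 (Nearly least-favorable priors).** *Suppose Assumption 3.1 and (2.6) hold, and $\bar J_{K_n}\to0$. Each hybrid sample admits an estimator $T=T(W)$ such that, uniformly over hybrid samples and for all large $n$,*
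$$\sup_{|h|\le H_n}\mathbb E_he^{12|T-h|}\le C.\tag{3.8}$$
*If $W_n$ are hybrid samples and $\pi_n$ are finitely supported priors on $[-H_n,H_n]$ with $\liminf B(\pi_n,W_n)\ge v_0$, then the posterior law of $h-T(W_n)$ converges weakly to $\gamma$ in probability.*

The proof is in Appendix A. Weak convergence is the appropriate mode because the priors are discrete. The continuity in (3.3) is what makes it sufficient.

*Proof of Theorem 3.2.* Estimators with values in $[-H_n,H_n]$ form a weakly compact convex subset of $L^2$ under the law at $h=0$. Their risks are convex and weakly lower semicontinuous. By the minimax theorem of Fan (1953), each minimax risk is the supremum of the Bayes risks over finitely supported priors. The van Trees inequality with a cosine-squared prior (Gill and Levit, 1995) gives
$$R_n(K_n)\ge R_n(\mathrm{id})\ge\Big(\sup_{\Theta_n}\mathbb E_\theta S_\theta^2+\pi^2/H_n^2\Big)^{-1}\longrightarrow v_0.\tag{3.9}$$

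Fix a prior $\pi$ on $[-H_n,H_n]$. Let
$$W^{(i)}=(Y_1,\dots,Y_{i-1},X_{i+1},\dots,X_n),\qquad T_i=T(W^{(i)}),$$
and let $\nu_i$ be the posterior law of $h-T_i$ given $W^{(i)}$. Replacing $(W^{(i)},X_i)$ by $(W^{(i)},Y_i)$ increases the Bayes risk by the mean squared difference of the two posterior means. Conditioning on $W^{(i)}$ and summing over $i$ gives the exact identity
$$\Gamma_n(\pi):=B(\pi,Y_{1:n})-B(\pi,X_{1:n})=\frac1n\sum_{i=1}^n\mathbb E\,G_n(T_i/\sqrt n,\nu_i).\tag{3.10}$$
By (3.8) and Jensen's inequality, $\mathbb EM(\nu_i)^6\le C$. Lemma 3.3(1) therefore shows that the variables $G_n(T_i/\sqrt n,\nu_i)/\varepsilon_n$ are bounded in $L^2$. The same lemma, applied with $\bar J_{K_n}$ in place of $\varepsilon_n$, gives
$$\sup_\pi\Gamma_n(\pi)\le C\bar J_{K_n}\to0.\tag{3.11}$$

Choose priors $\pi_n^X$ and $\pi_n^Y$ whose Bayes risks are within $\min(\varepsilon_n,1)/n$ of $R_n(\mathrm{id})$ and $R_n(K_n)$, respectively. Then
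$$\Gamma_n(\pi_n^X)-o(\varepsilon_n)\le R_n(K_n)-R_n(\mathrm{id})\le\Gamma_n(\pi_n^Y)+o(\varepsilon_n).\tag{3.12}$$
By (3.9) and (3.11), both priors have Bayes risk at least $v_0-o(1)$ for $X_{1:n}$. The same bound holds for every $W^{(i)}$, since it is a garbling of $X_{1:n}$.

Lemma 3.4 now applies along every sequence of indices $i=i_n$. Under either prior, $\nu_i\Rightarrow\gamma$ in probability, uniformly in $i$. Lemma 3.3(2), (3.5) and uniform integrability yield
$$\Gamma_n(\pi_n)=\frac{v_0^2}n\sum_{i=1}^n\mathbb E\,\tilde J_{n,K_n}(T_i/\sqrt n)+o(\varepsilon_n),\qquad\pi_n\in\{\pi_n^X,\pi_n^Y\}.$$
Finally, $\tilde J_{n,K_n}\le C\varepsilon_n$ everywhere, and (3.8) gives $\max_i\mathbb P(|T_i|>2H_n)\to0$. Substitution in (3.12) proves (3.4). ∎

## 4. The joint sample–menu law and its threshold

We return to the sensor menus of Section 2. Define the smoothed frontier
$$\tilde A_{n,k}=v(t_k+s_n)-v(s_n),\qquad s_n=v(0)/n.$$
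It is the Fisher frontier obtained by adding noise of variance $s_n$ to both the menu and the oracle.

**Theorem 4.1 (Corrected joint law).** *Let $f$ be log-Lipschitz, and let $H_n$ satisfy (2.6).*

1. *For every $k_n\to\infty$,*
$$F_{n,k_n}(H_n)=\tilde A_{n,k_n}+o(A_{k_n})\le A_{k_n}\{1+o(1)\}.$$
2. *If $k_n\to\infty$ and $\Omega(s_n)=o(A_{k_n})$, then (1.1) holds.*
3. *If $f$ has finite curvature, then (1.1) holds for every $k_n\to\infty$. Otherwise there is a sequence $k_n\to\infty$ with $F_{n,k_n}(H_n)/A_{k_n}\to0$.*

*Proof.* Write $t=t_{k_n}$ and $s=s_n$; both tend to zero. For the kernel that adds $N(0,t)$ noise, the two information losses are constant in $\theta$:
$$J=\Omega(t),\qquad\tilde J=\Omega(s+t)-\Omega(s).$$
Since $I_t$ is continuous at zero, $A_{k_n}\sim v_0^2J$ and $\tilde A_{n,k_n}\sim v_0^2\tilde J$. Concavity gives $\tilde J\le J$. Part 1 follows from (2.5) and Theorem 3.2 with $\varepsilon_n=\Omega(t)$. In particular,
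$$\frac{F_{n,k_n}(H_n)}{A_{k_n}}=\frac{\Omega(s+t)-\Omega(s)}{\Omega(t)}+o(1).\tag{4.1}$$
The numerator is at least $\Omega(t)-\Omega(s)$, which proves part 2.

Under finite curvature, Lemma 2.1 gives $0<\Omega'(0+)<\infty$. The numerator and denominator in (4.1) are then both asymptotic to $\Omega'(0+)t$. Otherwise $\Omega(t)/t\to\infty$ as $t\downarrow0$, and we may choose $k_n\ge n$ so large that $\Omega(t_{k_n})/t_{k_n}\ge n\Omega'(s_n)$. The numerator is at most $t\Omega'(s)$, so the ratio is at most $1/n$. ∎

When the information loss has a power order, the smoothed frontier is accurate in relative error, and the range of validity of (1.1) can be determined exactly.

**Theorem 4.2 (Sharp sample–menu threshold).** *Let $f$ be log-Lipschitz, with $\Omega(t)\asymp t^\alpha$ as $t\downarrow0$ for some $0<\alpha<1$. For every $k_n\to\infty$ and every $H_n$ satisfying (2.6),*
$$F_{n,k_n}(H_n)\sim\tilde A_{n,k_n}\asymp\min\{k_n^{-2/r},\ n^{1-\alpha}k_n^{-2/(\alpha r)}\}.\tag{4.2}$$
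*The law (1.1) holds if and only if $k_n=o(n^{\alpha r/2})$. The ratio $F_{n,k_n}(H_n)/A_{k_n}$ tends to zero if and only if $k_n/n^{\alpha r/2}\to\infty$.*

*Proof.* Concavity gives, for $b>1$,
$$\frac{\Omega(bz)-\Omega(z)}{bz}\le\Omega'(z)\le\frac{\Omega(z)}z .$$
Taking $b$ large shows that $\Omega'(z)\asymp z^{\alpha-1}$ near zero. With $t=t_{k_n}\asymp k_n^{-2/(\alpha r)}$ and $s=s_n$, it follows that
$$\tilde A_{n,k_n}\asymp(s+t)^\alpha-s^\alpha\asymp\min\{t^\alpha,\ tn^{1-\alpha}\}.\tag{4.3}$$

We next improve the error term. Apply (3.2), bounding the conditional variance by the left side of (2.2) with $g(x)=\log f(x-a)-\log f(x)$. Then (2.2) and (2.3) give
$$\|\lambda_{\theta+a}-\lambda_\theta\|_\theta^2\le Ce^{4L|a|}\,t\,\Omega(a^2)\le Ce^{4L|a|}\,t\,|a|^{2\alpha}.$$
Thus (3.3) holds with $\varepsilon_n=Ctn^{1-\alpha}$ and $\beta=2\alpha$. It also holds with $\varepsilon_n=\Omega(t)\asymp t^\alpha$ and $\beta=2$. The error in Theorem 3.2 is therefore of smaller order than both terms in the minimum in (4.3). This proves (4.2) and the last assertion.

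The condition $k_n=o(n^{\alpha r/2})$ is equivalent to $t/s\to\infty$. It implies (1.1) by Theorem 4.1(2). If it fails, then $t\le bs$ along a subsequence, for some $b<\infty$. For $0<\eta<1$, concavity gives
$$\begin{aligned}\Omega(t)-\{\Omega(s+t)-\Omega(s)\}&=\int_0^t\{\Omega'(z)-\Omega'(z+s)\}\,dz\\&\ge\Omega(\eta t)-\eta t\,\Omega'(s)\ \ge\ (c\eta^\alpha-C\eta b^{1-\alpha})t^\alpha.\end{aligned}$$
For small fixed $\eta$, the right side is at least a positive multiple of $\Omega(t)$. The ratio in (4.1) then stays away from one along the subsequence. ∎

## 5. Examples in location families

The Laplace family gives the whole transition in closed form.

**Corollary 5.1 (Laplace sensor menus).** *Let $f(x)=e^{-|x|}/2$. For every $k_n\to\infty$ and every $H_n$ satisfying (2.6),*
$$F_{n,k_n}(H_n)\sim\sqrt{A_{k_n}^2+\frac4{\pi n}}-\sqrt{\frac4{\pi n}}.\tag{5.1}$$
*In particular, (1.1) holds exactly when $k_n=o(n^{r/4})$. If $k_n/n^{r/4}\to\infty$, then*
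$$F_{n,k_n}(H_n)\sim\frac{\sqrt{\pi n}}4A_{k_n}^2\asymp\sqrt n\,k_n^{-4/r}.$$
*The condition $k_n=o(n^{r/4})$ is sufficient for (1.1) for every log-concave, log-Lipschitz density, and is thus optimal over this class.*

*Proof.* Here $\ell=-\operatorname{sgn}$ and $I_0=1$. Put $f_t^\pm(y)=\int_{\pm x>0}f(x)\phi_t(y-x)\,dx$. Then
$$\ell_t=\frac{f_t^--f_t^+}{f_t^++f_t^-},\qquad\Omega(t)=\int\frac{4f_t^+f_t^-}{f_t^++f_t^-}.$$
With $\Phi$ the standard normal distribution function,
$$f_t^\pm(\sqrt tz)=\frac12\int_0^\infty e^{-\sqrt tw}\phi_1(w\mp z)\,dw\longrightarrow\frac12\Phi(\pm z).\tag{5.2}$$
The integrand in $\Omega(t)$ is bounded by $2\Phi(-|z|)$ at $y=\sqrt tz$. Dominated convergence gives
$$\frac{\Omega(t)}{\sqrt t}\longrightarrow2\int\Phi(z)\Phi(-z)\,dz=\frac2{\sqrt\pi}.$$
Since $\Omega'$ is monotone, this implies $\Omega'(t)\sim(\pi t)^{-1/2}$. Hence, with $t=t_{k_n}$,
$$A_{k_n}\sim2\sqrt{t/\pi},\qquad\tilde A_{n,k_n}\sim\frac{4t/\pi}{\sqrt{4t/\pi+4/(\pi n)}+\sqrt{4/(\pi n)}}.$$
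Theorem 4.2 with $\alpha=1/2$ proves (5.1) and its two consequences.

If $f$ is log-concave and log-Lipschitz, then $f$ is bounded and $\ell$ is bounded and monotone. Thus $\int f(x)\{\ell(x+a)-\ell(x)\}^2dx\le C|a|$, and (2.1) gives $\Omega(t)\le C\sqrt t$. The last assertion follows from Theorem 4.1(2). ∎

The failure does not require a kink in the density.

**Theorem 5.2 (Real-analytic counterexamples).**

1. *For each $0<\alpha<1$, there is a real-analytic density with $|\ell|\le2$ and $\Omega(t)\asymp t^\alpha$ as $t\downarrow0$.*
2. *For every $k_n\to\infty$ and every positive sequence $\eta_n$, there is a real-analytic density with $|\ell|\le2$ such that, for all large $n$,*
$$\sup_{H\le\sqrt n}F_{n,k_n}(H)\le\eta_n .$$

The frontier $A_k=\rho_k^2$ is the same for all these densities. Taking $\eta_n=A_{k_n}/n$ in part 2 shows that (1.1) can fail however slowly the menu grows.

*Proof.* Let $g$ be positive and real-analytic, integrable on $(-\infty,0]$, with $g'$ positive and increasing. Set
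$$f(x)\propto\frac1{\cosh x}\exp\Big\{\int_0^x\sin g(y)\,dy\Big\},\qquad\ell(x)=-\tanh x+\sin g(x).$$
Van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 2) gives
$$\Big|\int_a^be^{ijg(y)}\,dy\Big|\le\frac3{g'(a)},\qquad a<b,\quad j=1,2.$$
Hence $\int_0^x\sin g$ is bounded on $\mathbb R$, and $f(x)\asymp e^{-|x|}$.

Suppose $t\le1$ and $g'(y)\ge30/\sqrt t$. The averages of $\sin g$ and $\cos2g$ over $[y,y+\sqrt t]$ are at most $1/10$ in absolute value. Under the uniform law on this interval, $\sin g$ therefore has standard deviation at least $0.6$, while $\tanh$ has standard deviation at most $0.5$. So $\ell$ has variance at least $0.01$ there. By (2.4),
$$\Omega(t)\ge ce^{-x}\qquad\text{whenever }x\ge0,\quad t\le1,\quad g'(x)\ge30/\sqrt t.\tag{5.3}$$

For part 1, take $g(x)=e^{x/(2\alpha)}$. Define $x_t$ by $g'(x_t)=30/\sqrt t$, so that $e^{-x_t}\asymp t^\alpha$. Then (5.3) gives the lower bound. For the upper bound, let $\ell^*(x)=-\tanh x+\sin g(\min\{x,x_t\})$. By (2.2),
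$$\Omega(t)\le\mathbb E\{\ell(Z)-\ell^*(Z_t)\}^2\le Ce^{-x_t}+Ct\Big\{1+\int_{-\infty}^{x_t}e^{-|x|}g'(x)^2\,dx\Big\}\le Ct^\alpha .$$

For part 2, assume $\eta_n\le1$, and put
$$\tau_n=\{\eta_n/(8n^2)\}^2,\qquad x_n=\max\{1,\tfrac12\log(1/A_{k_n})\}\to\infty .$$
Each interval $[j,j+1)$ contains $x_n$ for only finitely many $n$. We may therefore choose $m_j\ge j$ such that $m_j\ge30/\sqrt{\tau_n}$ whenever $x_n\in[j,j+1)$. The function
$$g(x)=\sum_{j\ge1}e^{m_j(x-j)}$$
is entire, has the required properties, and satisfies $g'(x_n)\ge30/\sqrt{\tau_n}$. By (5.3), for all large $n$,
$$v(\tau_n)-v(0)\ge v_0^2\,\Omega(\tau_n)\ge cA_{k_n}^{1/2}>A_{k_n}.$$
Hence $t_{k_n}\le\tau_n$.

Since $|\ell|\le2$, we have $\|f_t-f\|_1\le2\sqrt t$. An estimator with values in $[-H,H]$ has loss at most $4H^2\le4n$. Applying the same estimator to the original and the degraded samples gives
$$F_{n,k_n}(H)\le4n\cdot n\cdot2\sqrt{\tau_n}=\eta_n.\qquad∎$$

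For additive noise in a log-Lipschitz location family, the Fisher prediction is asymptotically an upper bound. Our last example shows that the information loss at the center of localization can also understate the cost of a garbling. It uses Theorem 3.2 without translation invariance.

**Proposition 5.3 (Rounded Laplace observations).** *In the Laplace location model, let $K_n$ report $\lfloor X/\Delta_n\rfloor$, where $0<\Delta_n=o(n^{-1/2})$. Then $J_{K_n}(0)=0$, but under (2.6),*
$$R_n(K_n)-R_n(\mathrm{id})\sim\frac{\Delta_n^2\sqrt n}{12\sqrt\pi}.$$

*Proof.* Write $\Delta=\Delta_n$ and $s=1/n$. The score $\operatorname{sgn}(X-\theta)$ is constant on every cell except the one containing $\theta$. Hence $J_{K_n}(0)=0$ and $\bar J_{K_n}\le\Delta/2$.

All densities below vary by a factor of at most $e^\Delta$ on a cell. The Poincaré inequality on cells therefore gives
$$\operatorname{Var}\{g(X)\mid Y\}\le C\Delta^2\,\mathbb E\{g'(X)^2\mid Y\}.\tag{5.4}$$
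With (3.2), this yields $\|\lambda_{\theta+a}-\lambda_\theta\|_\theta^2\le Ce^{4|a|}\Delta^2|a|$. So (3.3) holds with $\varepsilon_n=C\Delta^2\sqrt n$ and $\beta=1$.

The smoothed loss is $\mathbb E\operatorname{Var}\{\ell_s(X-\theta)\mid Y\}$, where now $X-\theta\sim f_s$. The convergence in (5.2) holds locally uniformly together with its first derivative. Thus $\sqrt s\,\ell_s'(\sqrt sz)\to-2\phi_1(z)$ and $f_s(\sqrt sz)\to1/2$ locally uniformly. Since $\Delta=o(\sqrt s)$, the cells within distance $b\sqrt s$ of $\theta$ contribute
$$\frac{\Delta^2}{12\sqrt s}\Big\{2\int_{-b}^b\phi_1^2+o(1)\Big\}$$
for each fixed $b$, uniformly in $\theta$. Moreover, $\int f_s(\ell_s')^2=\Omega'(s)\sim2s^{-1/2}\int\phi_1^2$. By (5.4), the remaining cells contribute at most $C\Delta^2s^{-1/2}\{\int_{|z|>b}\phi_1^2+o(1)\}$. Letting $b\to\infty$ gives $\tilde J_{n,K_n}(\theta)\sim\Delta^2/(12\sqrt{\pi s})$ uniformly in $\theta$. Theorem 3.2 completes the proof. ∎

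## 6. Discussion

The absence of a sample–menu restriction in (1.1) is a second-order property of the model. Among log-Lipschitz location families under Gaussian degradation, it is equivalent to finite curvature. DQM, efficient estimation, a degradation semigroup and a quadratic distortion do not suffice together. The reason is that $n$ observations cannot fully use features of the score that are finer than $n^{-1/2}$. Destroying those features lowers the Fisher information much more than it raises the risk.

This changes the required menu size. In the Laplace catalog, suppose that the scaled excess risk is to be of order $1/n$, which is comparable to losing one observation. The Fisher frontier calls for $k\asymp n^{r/2}$ sensors. By Corollary 5.1, the necessary and sufficient order is $n^{3r/8}$.

The bounded score is used to control the predictive density and the posterior mean in Lemma 3.3. We have not proved a version for unbounded scores or for densities with zeros. When the smoothed loss varies appreciably across the localization interval, Theorem 3.2 gives bounds and not an asymptotic equality. In that case a sharper result would require the shape of the least-favorable prior.

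## Appendix A. Posteriors under nearly least-favorable priors

Song (2026, Lemma 4.1) shows that near least favorability forces the posterior variance to concentrate in the Gaussian experiment; see Bickel (1981) for the underlying bounded-mean problem. We need the whole posterior law in a non-Gaussian experiment. The last step below uses the fact that a linear posterior mean determines the prior, as in Diaconis and Ylvisaker (1979).

*Proof of Lemma 3.4.* All estimates in the first two steps are uniform over hybrid samples.

**Step 1: the estimator.** Put $\sigma_j=S_0(X_j)$ for an $X$-coordinate and $\sigma_j=\mathbb E_0\{S_0(X_j)\mid Y_j\}$ for a $Y$-coordinate. Then
$$|\sigma_j|\le L,\qquad\|\sigma_j-S_0(X_j)\|_0^2\le\bar J_{K_n}\to0.$$
Let $\bar\sigma$ be their average and $\mu(\theta)=\mathbb E_\theta\bar\sigma$. The derivative $\mu'(\theta)$ is the average of the numbers $\mathbb E_\theta\{\sigma_jS_\theta(X_j)\}$. By Assumption 3.1, it equals $I+o(1)$ uniformly for $|\theta|\le H_n/\sqrt n$.

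Extend $\mu$ continuously from this interval with slope $I$, and set $T=\sqrt n\,\mu^{-1}(\bar\sigma)$. For $|h|\le H_n$,
$$T-h=\{v_0+o(1)\}\sqrt n\,\{\bar\sigma-\mu(h/\sqrt n)\},$$
where the $o(1)$ has a deterministic uniform bound. Hoeffding's inequality proves (3.8). The central limit theorem gives $T-h_n\Rightarrow\gamma$ under every sequence $|h_n|\le H_n$. Consequently, $\mathbb E_h(T-h)^2\to v_0$ uniformly for $|h|\le H_n$.

**Step 2: the local likelihood.** Let $\mathcal L_h(u)$ be the likelihood ratio of $W$ at $h+u$ relative to $h$. We claim that, for every $b<\infty$,
$$\sup_{|h|\le H_n,\ |u|\le b}\mathbb E_h\Big|\mathcal L_h(u)-\exp\frac{u(T-h)-u^2/2}{v_0}\Big|\to0.\tag{A.1}$$
It suffices to consider sequences of $h$ and of $u\ne0$. Put $\theta=h/\sqrt n$, and write the likelihood ratio of coordinate $j$ as $1+u\zeta_j/\sqrt n$. The $\zeta_j$ are independent, centered and uniformly bounded.

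For an $X$-coordinate, $\zeta_j$ is the average of $S_zp_z/p_\theta$ over $z$ between $\theta$ and $\theta+u/\sqrt n$. Hence $\|\zeta_j-S_0(X_j)\|_\theta\to0$. For a $Y$-coordinate, $\zeta_j$ is the conditional expectation of this average given $Y_j$. Since $\sigma_j$ is then a function of $Y_j$, in both cases $\|\zeta_j-\sigma_j\|_\theta\to0$. Expanding the logarithm gives
$$\log\mathcal L_h(u)=\frac u{\sqrt n}\sum_j(\sigma_j-\mathbb E_\theta\sigma_j)-\frac{u^2I}2+o_P(1)=\frac{u(T-h)-u^2/2}{v_0}+o_P(1).$$
Both variables inside (A.1) are bounded in $L^2$. For the first, $\mathbb E_h\mathcal L_h(u)^2=\prod_j(1+u^2\mathbb E_\theta\zeta_j^2/n)$; for the second, use Hoeffding's inequality. This proves (A.1).

**Step 3: a typical parameter value.** Let $\Pi_n$ be the posterior under $\pi_n$, let $m_n$ be its mean, and let $\nu_n$ be the posterior law of $h-T$. For $h$ in the support of $\pi_n$, define the recentered measure
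$$Q_{n,h}(E)=\frac{\pi_n(h+E)}{\pi_n([h-1,h+1])}.$$
With $d_L$ the Lévy metric, put
$$a_n(h)=\mathbb E_h(m_n-T)^2,\qquad b_n(h)=\mathbb E_h\int(h'-h)^2\,\Pi_n(dh'),$$
$$c_n(h)=\int\frac{Q_{n,h}(du)}{1+u^2},\qquad d_n(h)=\mathbb E_h\,d_L(\nu_n,\gamma).$$
By Step 1 and the hypothesis,
$$\int a_n\,d\pi_n=\mathbb E(T-h)^2-B(\pi_n,W_n)\to0,\qquad\int b_n\,d\pi_n=2B(\pi_n,W_n)\le C.$$
For $h\in[j,j+1)$, the denominator of $Q_{n,h}$ is at least $\pi_n([j,j+1))$. Hence
$$\int c_n\,d\pi_n\le C\sum_{i\in\mathbb Z}\pi_n([i,i+1))\sum_{j\in\mathbb Z}\frac1{1+(i-j)^2}\le C.$$

Suppose that $\int d_n\,d\pi_n$ does not tend to zero. By Markov's inequality, there are a subsequence and support points $h_n$ such that
$$a_n(h_n)\to0,\qquad b_n(h_n)+c_n(h_n)\le C,\qquad d_n(h_n)\ge c>0.\tag{A.2}$$
Along a further subsequence, $Q_{n,h_n}$ converges vaguely to a measure $Q$ with $Q([-1,1])\ge1$ and $\int(1+u^2)^{-1}Q(du)<\infty$. For $x\in\mathbb R$, define the probability measure
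$$Q^x(du)\propto\exp\{(ux-u^2/2)/v_0\}\,Q(du).$$

**Step 4: identification of the limit.** Work under the parameter $h_n$, and put $\xi_n=T-h_n$. The posterior law of $h'-h_n$ is proportional to $\mathcal L_{h_n}(u)\,Q_{n,h_n}(du)$. For continuous $\varphi$ with compact support, (A.1) and vague convergence give
$$\int\varphi\,\mathcal L_{h_n}\,dQ_{n,h_n}-\int\varphi(u)e^{(u\xi_n-u^2/2)/v_0}\,Q(du)\to0$$
in probability.

Apply this with a continuous cutoff equal to one on $[-b,b]$, and normalize. The normalizing integrals stay away from zero in probability because $Q([-1,1])\ge1$. As $b\to\infty$, the cutoff may be removed from the posterior by the bound on $b_n(h_n)$, and from $Q^{\xi_n}$ by tightness of $\xi_n$. Thus, for every continuous $\varphi$ of at most linear growth,
$$\int\varphi(h'-h_n)\,\Pi_n(dh')-\int\varphi\,dQ^{\xi_n}\to0\quad\text{in probability}.\tag{A.3}$$

Let $m(x)=\int u\,Q^x(du)$, which is continuous in $x$. Taking $\varphi(u)=u$ in (A.3) and using $a_n(h_n)\to0$ gives $m(\xi_n)-\xi_n\to0$ in probability. Since $\xi_n\Rightarrow\gamma$ and $\gamma$ has full support, $m(x)=x$ for all $x$. But
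$$m(x)=v_0\,\frac d{dx}\log\int e^{ux/v_0}\,Q^0(du).$$
The Laplace transform of $Q^0$ is therefore that of $\gamma$, and $Q^x=N(x,v_0)$. Now (A.3) and tightness of $\xi_n$ imply $d_L(\nu_n,\gamma)\to0$ in probability under $h_n$. This contradicts (A.2) and proves the lemma. ∎
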